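\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\wsto}{\overset{*}{\rightharpoonup}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diverg}{div}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Topology optimization of multiple anisotropic materials: a sharp condition on the filter, and existence without filter for generic multiple loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the minimum compliance problem for several anisotropic elastic materials, whose densities, orientations and parameters are optimized together. Regazzoni, Parolini and Verani proved that a solution exists when all these variables are filtered with a Lipschitz kernel. We show that a finite non-negative measure, used as kernel, gives existence for all domains, materials and loads if and only if its Fourier transform vanishes at infinity.

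We then remove the filter. Consider uniformly elliptic materials of arbitrary anisotropy, and at least four load cases in 2D or seven in 3D. For a dense $G_\delta$ set of loads in $H^{-1}$, the unfiltered problem, in SIMP or in $0$--$1$ form, has a solution. The optimal stiffness field is unique, and is the strong limit of the stiffness fields of every minimizing sequence. This follows from a variational principle for any lower semicontinuous objective that is bounded from below.

For a single generic load and uniformly elliptic materials we prove two partial results. A scalar factor describing the topology may be left unfiltered. Alternatively, in 2D, all the orientations may be left unfiltered.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Topology optimization (TopOpt) of an elastic body seeks the stiffest arrangement of given materials under a bound on the mass. The infimum of the compliance need not be attained, because minimizing sequences can develop finer and finer microstructures~\cite{KS,Allaire}. There are two usual remedies. One enlarges the set of designs by admitting composites. The other restricts it, most often by a filter. In this work we ask how much filtering is needed for a solution to exist.

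\subsection{Filtered multimaterial TopOpt}

Existence for the density-filtered SIMP (Solid Isotropic Material with Penalization) problem goes back to Bourdin~\cite{Bourdin}. Regazzoni, Parolini and Verani~\cite[Theorem~1]{RPV} extended it to $N$ classes of anisotropic materials, each with a density, an orientation and a scalar parameter. They filter every variable by a normalized convolution with a Lipschitz kernel, and obtain compactness from the Ascoli--Arzel\`a theorem. The more recent framework of Papadopoulos~\cite{Pap} includes nonlinear filters, which are assumed to be compact and to have range bounded in $W^{1,\infty}$.

These conditions are sufficient. Theorem~\ref{thm:filter} gives a condition on the kernel which is also necessary. It covers the theorem of~\cite{RPV}, and admits discontinuous and singular kernels as well as true void.

\subsection{TopOpt without filter}

Without regularization, existence is known when the admissible tensors form a convex set, as in free material optimization (see e.g.~\cite{TSM}). Solutions made of pure phases are known in special geometries; see~\cite{GIV} and its references for energy maximization in spherically symmetric diffusion problems.

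Another line of work proves that non-convex problems are solvable for generic values of a parameter, in the sense of Baire~\cite{BT,EL,Stegall}. For instance, Dom\'inguez Corella and Wachsmuth~\cite{DW} obtain generic bang-bang controls by adding to the objective a term which is linear in the control. We perturb only the loads. The argument of Ekeland and Lebourg~\cite{EL} then gives strong convergence of the \emph{displacements} along minimizing sequences. For compliance minimization this does not settle existence, since a laminate loaded along its layers can oscillate without disturbing the displacement.

Theorem~\ref{thm:principle}, our main result, overcomes this obstruction for arbitrary tensor-valued designs, when there are at least $d(d+1)/2+1$ load cases in dimension $d$. It needs no convexity, no symmetry of the materials and no description of the attainable composites. Theorems~\ref{thm:topology} and~\ref{thm:orientation} treat a single load under further hypotheses. To our knowledge these results are new.

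\subsection{Outline}

Section~\ref{sec:filtered} introduces the model and characterizes the admissible kernels. Section~\ref{sec:unfiltered} states the results without filter, first for several loads and then for one. Section~\ref{sec:conclusions} discusses what remains open. The theorems are proved in the appendices.

\section{Filtered optimization problems}\label{sec:filtered}

\subsection{Multi-material TopOpt: the model}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected Lipschitz domain, and let $\Gamma_D\subset\partial\Omega$ have positive $(d-1)$-dimensional measure. We denote by $\Sym$ the space of symmetric $d\times d$ matrices, by $n=d(d+1)/2$ its dimension, and by $e(v)$ the symmetric gradient of $v$. By Korn's inequality, $H=H^1_{\Gamma_D}(\Omega;\R^d)$ is a Hilbert space with the norm $\|v\|=\|e(v)\|_{L^2}$. A \emph{load} is an element of the dual $H'$. This is the class of forcing terms allowed in~\cite{RPV}. A field $\tau\in L^2(\Omega;\Sym)$ defines the load
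\[
(\Lambda\tau)(v)=\int_\Omega\tau:e(v).
\]

A stiffness field $E$ is a bounded measurable field of symmetric positive semidefinite operators on $\Sym$. Its compliance is
\begin{equation}\label{eq:primal}
\J_E(l)=\sup_{v\in H}\Big\{2l(v)-\int_\Omega Ee(v):e(v)\Big\}\in[0,+\infty].
\end{equation}
As a supremum of continuous functions, it is lower semicontinuous along uniformly bounded sequences of fields converging in $L^1$.

Given $0<\alpha_0\le\alpha_1$, let $\mathcal E$ be the set of fields with eigenvalues in $[\alpha_0,\alpha_1]$ a.e. For $E\in\mathcal E$ the supremum is attained at the displacement $u=u_E(l)$ which solves $\Lambda(Ee(u))=l$, and
\begin{equation}\label{eq:dual}
\J_E(l)=l(u_E(l))=\min\Big\{\int_\Omega E^{-1}\sigma:\sigma\ :\ \Lambda\sigma=l\Big\}.
\end{equation}

A \emph{material law} consists of a compact set $P$ in a Euclidean space, a continuous map $\EE$ from $P$ to the symmetric positive semidefinite operators on $\Sym$, and a continuous mass density $\rho:P\to\R$. The law is \emph{elliptic} if every $\EE(\eta)$ is positive definite. In the model of~\cite{RPV} we have $\eta=(z_m,\beta_m,\theta_m)_{m=1,\dots,N}$ and
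\begin{equation}\label{eq:model}
\EE(\eta)=\sum_{m=1}^N z_m^p\,\mathbf Q(\theta_m)\EE_m(\beta_m),\qquad
\rho(\eta)=\sum_{m=1}^N z_m\rho_m(\beta_m),
\end{equation}
where $\mathbf Q(\theta)$ rotates fourth-order tensors. Here $P$ is the convex set where $z_m\ge z_{min}$, $\sum_m z_m\le1$, and the parameters $\beta_m$ and the angles lie in closed intervals. The $0$--$1$ problem, with void replaced by a weak material, corresponds to a non-convex $P$ containing only pure phases.

Let $\mu\ne0$ be a finite non-negative Borel measure on $\R^d$. For convex $P$ and $\eta\in L^\infty(\Omega;P)$ we set
\begin{equation}\label{eq:filter}
\hat\eta=\frac{\mu*(\one_\Omega\eta)}{\mu*\one_\Omega}\qquad\text{a.e.\ in }\Omega .
\end{equation}
Where the denominator vanishes, $\hat\eta$ is defined as the mean of $\eta$ over $\Omega$. Thus $\hat\eta$ takes values in $P$. The filtered problem is
\begin{equation}\label{eq:filtered}
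\text{minimize }\ \J_{\EE(\hat\eta)}(l)\quad\text{subject to}\quad
\eta\in L^\infty(\Omega;P),\quad\int_\Omega\rho(\hat\eta)\le\overline M .
\end{equation}
In every problem considered below we assume that some design satisfies the mass constraint.

\subsection{On the existence of solutions}

The measure $\mu$ is called a \emph{Rajchman measure} if $\mathcal F\mu(\xi)=\int e^{-i\xi\cdot y}\,d\mu(y)$ tends to $0$ as $|\xi|\to\infty$~\cite{Lyons}.

\begin{theorem}\label{thm:filter}
\textup{(a)} If $\mu$ is a Rajchman measure, problem~\eqref{eq:filtered} has a solution for every $\Omega$ and $\Gamma_D$, every material law with convex $P$, and every $l\in H'$.

\textup{(b)} If $\mu$ is not a Rajchman measure, there are data for which~\eqref{eq:filtered} has no solution. One can take a cube clamped on one face, constant tractions on the other faces, and an elliptic isotropic law of the form~\eqref{eq:model} with $N=1$ and increasing $\rho_1$.
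\end{theorem}

The proof is in Appendix~\ref{app:filter}. Part (a) rests on a classical Fourier compactness argument, and the main point is the converse.

\begin{remark}
Every $K\in L^1(\R^d)$ with $K\ge0$ gives a Rajchman measure. Hence the Lipschitz condition and the lower bound on the denominator can be dropped from~\cite[Theorem~1]{RPV}. With compliance defined by~\eqref{eq:primal}, so can the equicoercivity and the condition $z_{min}>0$. The uniform measure on a sphere is also admissible. A measure with an atom never is, by Wiener's theorem.
\end{remark}

\section{Unfiltered optimization problems}\label{sec:unfiltered}

For $\mu=\delta_0$ the filter is the identity, so Theorem~\ref{thm:filter}(b) excludes existence for \emph{all} loads in the unfiltered problem. We say that a property holds for \emph{generic} loads if it holds on a dense $G_\delta$ subset of the space of loads.

\subsection{Several load cases}

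\begin{theorem}\label{thm:principle}
Let $L\ge n+1$. Let $\Phi:\mathcal E\to\R\cup\{+\infty\}$ be bounded from below, not identically $+\infty$, and lower semicontinuous for the strong $L^1$ topology. Then, for generic $(l^1,\dots,l^L)\in(H')^L$, the functional
\[
E\longmapsto\Phi(E)+\sum_{i=1}^L\J_E(l^i)
\]
has a unique minimizer in $\mathcal E$, and every minimizing sequence converges to it in $L^1$.
\end{theorem}

The proof, given in Appendix~\ref{app:principle}, goes as follows. Generically the $L$ optimal strains span $\Sym$ at almost every point. Since $L>n$, some local combination of the load cases produces no strain. We add to this combination a small oscillating force, placed where a given minimizing sequence is stiffer than average. This rewards that sequence at second order, while the interaction with the original loads is of higher order. As a result, oscillations cannot persist on an open set of loads.

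\begin{corollary}\label{cor:unfiltered}
Consider an elliptic material law, with $P$ not necessarily convex. Fix any $l^0\in H'$, possibly zero, and let $L\ge n+1$. For generic $(l^1,\dots,l^L)$, the problem
\[
\text{minimize }\ \sum_{i=0}^L\J_{\EE(\eta)}(l^i)\quad\text{subject to}\quad
\eta\in L^\infty(\Omega;P),\quad\int_\Omega\rho(\eta)\le\overline M
\]
has a solution $\eta^\star$, and $\EE(\eta_k)\to\EE(\eta^\star)$ in $L^1$ for every minimizing sequence $(\eta_k)$.
\end{corollary}

\begin{proof}
Let $\mathcal A$ be the set of fields $\EE(\eta)$ with $\eta$ admissible. It is contained in $\mathcal E$ for suitable $\alpha_0,\alpha_1$. The function $\rho_*(E)=\min\{\rho(\eta):\eta\in P,\ \EE(\eta)=E\}$ is lower semicontinuous on the compact set $\EE(P)$. If fields in $\mathcal A$ converge a.e.\ to $E$, Fatou's lemma gives $\int_\Omega\rho_*(E)\le\overline M$. Filippov's measurable selection lemma~\cite[Section~8.2]{AF} provides $\eta$ with $\EE(\eta)=E$ and $\rho(\eta)=\rho_*(E)$. Hence $\mathcal A$ is closed in $L^1$. Apply Theorem~\ref{thm:principle} with $\Phi(E)=\J_E(l^0)$ on $\mathcal A$ and $\Phi=+\infty$ elsewhere.
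\end{proof}

\begin{remark}
The corollary applies to the generalized problem of~\cite{RPV} with no filter on any variable, and to its $0$--$1$ version with a weak phase. The load $l^0$ is arbitrary, and the others can be chosen as small as we wish. The objective is the mean compliance under the random load $l^0+\sum_{i\ge1}\omega_il^i$, where the $\omega_i$ are independent symmetric signs. Thus, for every load, a suitable arbitrarily small random perturbation restores existence.
\end{remark}

\subsection{A single load case}

We first separate the topology from the choice of the material. Let $S\subset(0,\infty)$ be compact, and let $q:S\to\R$ be bounded and lower semicontinuous. We consider
\begin{equation}\label{eq:topology}
\text{minimize }\ \J_{a\EE(\hat\eta)}(l)\quad\text{subject to}\quad
a\in L^\infty(\Omega;S),\ \ \eta\in L^\infty(\Omega;P),\ \ \int_\Omega q(a)\rho(\hat\eta)\le\overline M .
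\end{equation}
The factor $a$ is not filtered.

\begin{theorem}\label{thm:topology}
Let $\mu$ be a Rajchman measure, and let the material law be elliptic, with $P$ convex and $\rho>0$. For generic $l\in H'$, problem~\eqref{eq:topology} has a solution, and the factors $a_k$ of every minimizing sequence are precompact in $L^1$.
\end{theorem}

If $P$ is a single point, no filter is present. The choice $S=\{\varepsilon,1\}$ is then the classical $0$--$1$ problem with an ersatz material. The choice $S=[z_{min}^p,1]$, $q(a)=a^{1/p}$ is the unfiltered SIMP problem. A finite $S$ describes, for instance, isotropic materials with a common Poisson ratio.

The second result concerns the orientations. A linear average of angles depends on where the circle is cut, so it is of interest to avoid it.

\begin{theorem}\label{thm:orientation}
Let $d=2$, and consider the law~\eqref{eq:model} with $z_{min}>0$ and positive definite tensors $\EE_m(\beta)$ of arbitrary anisotropy. Modify~\eqref{eq:filtered} by filtering only the variables $z_m$ and $\beta_m$, with a Rajchman measure, and by letting the angles $\theta_m$ be arbitrary measurable functions. For generic $l\in H'$, this problem has a solution.
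\end{theorem}

These theorems are proved in Appendices~\ref{app:topology} and~\ref{app:orientation}.

\section{Conclusions}\label{sec:conclusions}

We have identified the convolution filters that make the multimaterial problem solvable for all data. We have also shown that, for elliptic materials and at least $n+1$ generic load cases, a solution exists without any filter and its stiffness field is unique.

The generic results refer to the topology of $H'$, whose typical elements are rough. They do not assert existence for a prescribed smooth load, and they give no minimum length scale. We have not proved that the number $n+1$ is optimal. In particular, generic existence for one load, with arbitrary anisotropic materials and \emph{all} variables unfiltered, is not settled here.

\begin{appendices}

\section{Proof of Theorem~\ref{thm:filter}}\label{app:filter}

\begin{proof}[Proof of (a)]
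Since $P$ is compact and convex, a minimizing sequence has a subsequence with $\eta_k\wsto\eta\in L^\infty(\Omega;P)$. Set $f_k=\one_\Omega(\eta_k-\eta)$. The functions $\mathcal Ff_k$ are uniformly bounded and tend to zero pointwise. By Plancherel's theorem, for every $R$,
\[
\limsup_k\|\mu*f_k\|_{L^2}\le\sup_{|\xi|>R}|\mathcal F\mu(\xi)|\ \sup_k\|f_k\|_{L^2}.
\]
Hence $\mu*f_k\to0$ in $L^2$, and $\hat\eta_k\to\hat\eta$ a.e.\ along a subsequence. The mass constraint passes to the limit, and the compliance is lower semicontinuous. So $\eta$ is a solution.
\end{proof}

\begin{proof}[Proof of (b)]
Choose $c>0$ and $|\xi_k|\to\infty$ with $|\mathcal F\mu(\xi_k)|\ge2c$ and $\xi_k/|\xi_k|\to\nu$. Choose $R>0$ with $\mu(\{|y|>R\})\le c$. Let $\Omega$ be a cube of side $4R$ with one face $\Gamma_D$ in $\{x\cdot\nu=0\}$.

\emph{Oscillations which survive the filter.} Let $\beta_k=\cos(\xi_k\cdot x)$ and $N_k=(e^{-i\xi_k\cdot y}\mu)*\one_\Omega$. We have $|N_k|\le\mu*\one_\Omega$ and
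\[
\|N_k(\cdot+y)-N_k\|_{L^2}\le\mu(\R^d)\,\|\one_\Omega(\cdot+y)-\one_\Omega\|_{L^2}.
\]
By the Riesz--Kolmogorov criterion, a subsequence of $N_k$ converges a.e.\ in $\Omega$. Moreover $|N_k|\ge c$ on the concentric cube of side $2R$. The numerator of $\hat\beta_k$ is $\operatorname{Re}(N_ke^{i\xi_k\cdot x})$, so
\[
\hat\beta_k=\operatorname{Re}\big(m\,e^{i\xi_k\cdot x}\big)+o(1)\quad\text{in }L^2(\Omega)
\]
for some function $m\not\equiv0$ with $|m|\le1$. Thus $\hat\beta_k\wto0$ and $\int_\Omega\hat\beta_k^2\to2\delta$, where $\delta=\frac14\int_\Omega|m|^2>0$.

Set $\Pi=I-\nu\otimes\nu$. We claim that
\begin{equation}\label{eq:invisible}
\Lambda(\hat\beta_k\Pi)\to0\quad\text{in }H'.
\end{equation}
Up to arbitrarily small errors in $L^2$, we may replace $m$ by $\psi\in C_c^\infty(\Omega)$, and $\Pi$ by $\Pi_k=I-\xi_k\otimes\xi_k/|\xi_k|^2$. Then $\diverg(\psi e^{i\xi_k\cdot x}\Pi_k)=e^{i\xi_k\cdot x}\Pi_k\nabla\psi$ tends to zero weakly in $L^2$, hence strongly in $H'$.

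\emph{The data.} Let $z\in[\frac12,1]$, $\beta\in[-1,1]$, $p\ge1$, and
\[
\EE_1(\beta)X=(3-\beta)X+(2+\beta)(\operatorname{tr}X)I,\qquad
\rho_1(\beta)=4+2\beta-\beta^2,\qquad\overline M=4|\Omega|-\delta .
\]
The tensors are isotropic, so the angles play no role. For $u_0=(x\cdot\nu)\nu\in H$ we have
\[
\EE_1(\beta)e(u_0)=\sigma_0+\beta\Pi,\qquad\sigma_0=5\,\nu\otimes\nu+2\Pi .
\]
Let $l=\Lambda\sigma_0$, which is a constant traction on each free face.

\emph{The infimum.} Testing~\eqref{eq:primal} with $u_0$ shows that every design has compliance at least $10|\Omega|-5\int_\Omega\hat z^p\ge5|\Omega|$. The designs $(z,\beta)=(1,\beta_k)$ have mass tending to $4|\Omega|-2\delta$, so they are eventually admissible. Under the load $l+\Lambda(\hat\beta_k\Pi)$ their displacement is $u_0$ and their compliance is $5|\Omega|$. By~\eqref{eq:invisible}, the infimum for the load $l$ is $5|\Omega|$.

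\emph{Non-attainment.} A minimizer would have $\hat z=1$ a.e.\ and displacement $u_0$. Therefore $\Lambda(\hat\beta\Pi)=0$. Take coordinates along the edges of the cube, with the first basis vector $\mathbf e_1$ orthogonal to $\nu$. For $\psi\in C_c^\infty(\Omega)$, the field $v=\mathbf e_1\int_{-\infty}^{x_1}\psi\,dx_1$ belongs to $H$ and satisfies $\Pi:e(v)=\psi$. Hence $\hat\beta=0$ a.e. The mass is then $4|\Omega|>\overline M$, a contradiction.
\end{proof}

\section{Auxiliary results}\label{app:aux}

In this appendix $L\ge1$, and $\Phi:\mathcal E\to\R\cup\{+\infty\}$ is bounded from below and not identically $+\infty$. No semicontinuity is required. For $l\in(H')^L$, we write $\J_E(l)$ for the sum of the compliances and $u_E(l)\in H^L$ for the displacements. The strain at a point is regarded as the linear map $\R^L\to\Sym$, $c\mapsto\sum_ic_ie(u^i)$. We define the value and the gap by
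\[
V(l)=\inf_{E\in\mathcal E}\{\Phi(E)+\J_E(l)\},\qquad G(E,l)=\Phi(E)+\J_E(l)-V(l).
\]
We have $\|u_E(g)\|\le\|g\|/\alpha_0$ and
\begin{equation}\label{eq:expand}
\J_E(l+g)=\J_E(l)+2g(u_E(l))+\J_E(g),\qquad0\le\J_E(g)\le\|g\|^2/\alpha_0 .
\end{equation}
In particular $\J_E$ and $V$ are Lipschitz on bounded sets, uniformly in $E$. The first lemma adapts the differentiability argument of~\cite{EL}.

\begin{lemma}\label{lem:value}
\textup{(i)} For a dense set of $l$ there are $u^\star\in H^L$ and $\kappa>0$ such that
\begin{equation}\label{eq:growth}
G(E,l)\ge\kappa\|u_E(l)-u^\star\|^2\qquad\text{for all }E\in\mathcal E .
\end{equation}
\textup{(ii)} These loads lie in a dense $G_\delta$ set $\mathcal G$ with the following property. For $l\in\mathcal G$ there is $u^\star(l)$ such that $u_{E_k}(l_k)\to u^\star(l)$ in $H^L$ whenever $l_k\to l$ and $G(E_k,l_k)\to0$.
\end{lemma}

\begin{proof}
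A continuous function on a Hilbert space has a proximal subgradient at a dense set of points~\cite[Chapter~1, Theorem~3.1]{CLSW}. For $V$ this means that there are $u^\star$ and $C,r>0$ with
\[
V(l+g)\ge V(l)+2g(u^\star)-C\|g\|^2\qquad\text{for }\|g\|\le r .
\]
Comparison with~\eqref{eq:expand} gives $G(E,l)\ge2g(u^\star-u_E(l))-(C+1/\alpha_0)\|g\|^2$. Take for $g$ the Riesz representative of $\kappa(u^\star-u_E(l))$. The displacements are bounded, so for small $\kappa$ independent of $E$ we get~\eqref{eq:growth}.

For $\delta>0$, let $U_\delta$ be the set of $l$ such that $\{u_E(l):G(E,l)<\varepsilon\}$ has diameter less than $\delta$ for some $\varepsilon>0$. It is open by the uniform Lipschitz bounds, and it contains the loads in (i). The set $\mathcal G=\bigcap_jU_{1/j}$ has the required property.
\end{proof}

We use Young measures (see e.g.~\cite[Section~3]{Muller}). Given finitely many sequences of fields bounded in $L^2$, we pass to a subsequence generating a joint Young measure. At almost every $x$ we regard the limits as random variables, denoted by the same letters without index. We write $\PP$ for probability, and $\av{y}$ or $\bar y$ for expectation. Equi-integrable continuous functions of the sequences converge weakly to their expectations. For non-negative continuous functions, the integral of the expectation is at most the lower limit of the integrals.

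The first part of the next lemma is an instance of the div--curl lemma~\cite{Murat}.

\begin{lemma}\label{lem:divcurl}
Let $E_k\in\mathcal E$, $l\in H'$, and $\tau_k\wsto0$ in $L^\infty(\Omega;\Sym)$. Let $e_k$ and $\sigma_k=E_ke_k$ be the strain and the stress under the load $l+\Lambda\tau_k$. Then
\begin{equation}\label{eq:energy}
\alpha_0\av{|e|^2}\le\bar\sigma:\bar e+\av{\tau:e}\qquad\text{a.e.}
\end{equation}
Moreover, for every unit vector $\xi$ and integer $i\ge1$,
\begin{equation}\label{eq:flux}
\cos(ik\,\xi\cdot x)\,(\sigma_k-\tau_k)\xi\wto0\qquad\text{in }L^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $\Lambda(\sigma_k-\tau_k)=l=\Lambda\bar\sigma$. Test this with $\psi u_k$, where $u_k$ is the displacement and $0\le\psi\in C_c^\infty(\Omega)$. Rellich's theorem gives $\int\psi(\sigma_k-\tau_k):e_k\to\int\psi\,\bar\sigma:\bar e$. Since $\sigma_k:e_k\ge\alpha_0|e_k|^2$, we get~\eqref{eq:energy}. For~\eqref{eq:flux}, test with $\psi\,b\sin(ik\,\xi\cdot x)/(ik)$, $b\in\R^d$, which tends weakly to zero in $H$.
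\end{proof}

With several loads, the lemma applies to each linear combination of them. By density and continuity, the exceptional null set can be chosen independent of the coefficients.

\begin{lemma}\label{lem:cut}
Let $\tau_k\wto0$ in $L^2(\Omega;\Sym)$ and $\diverg\tau_k\to0$ in $(H_0^1(\Omega;\R^d))'$. Then $\Lambda(\one_A\tau_k)\to0$ in $H'$ in each of the following cases:
\begin{itemize}
\item $A$ is measurable, and the $|\tau_k|$ are bounded by a fixed $L^2$ function;
\item $A\Subset\Omega$ is a cube, and the measures $|\tau_k|^2dx$ converge weakly$^*$ to a measure which does not charge $\partial A$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\psi\in C_c^\infty(\Omega)$ we have $\Lambda(\psi\tau_k)(v)=\int\tau_k:e(\psi v)-\int\tau_k\nabla\psi\cdot v$. Both terms tend to zero uniformly for $\|v\|\le1$, the second by Rellich's theorem. In both cases $\limsup_k\|(\one_A-\psi)\tau_k\|_{L^2}$ can be made arbitrarily small.
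\end{proof}

Let $\mathcal Q$ be the countable family of cubes $Q\Subset\Omega$ with rational vertices and edges parallel to the axes. Given $\gamma\in(0,\frac12)$ and a closed set $Z$, we say that fields $y_k$ \emph{fill $Z$ on $Q$} if
\[
\liminf_k|\{x\in Q:\dist(y_k(x),Z)<\varepsilon\}|\ge(1-\gamma^2)|Q|\qquad\text{for every }\varepsilon>0 .
\]
This property is unaffected by perturbations tending to zero in $L^2$. Given countably many sequences which fill $Z$ on $Q$, one can pick a term from each so as to obtain another such sequence. We shall also use the following two facts.
\begin{itemize}
\item[(F1)] If $y_k$ fills $Z$ on $Q$, the mean of $\PP(y\in Z)$ over $Q$ is at least $1-\gamma^2$. Hence $\PP(y\in Z)\ge1-\gamma^2$ on a set of positive measure.
\item[(F2)] If $y_k\to y^\star$ in $L^2$ and $|\{y^\star\in Z\}|>0$, then $y_k$ fills $Z$ on some $Q\in\mathcal Q$, by Lebesgue's density theorem.
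\end{itemize}

\section{Proof of Theorem~\ref{thm:principle}}\label{app:principle}

The proof requires three lemmas. Throughout, $L\ge n+1$, and $e^\star$ is the strain of $u^\star(l)$.

\begin{lemma}\label{lem:span}
For generic $l$ we have $l\in\mathcal G$, and $e^\star(x):\R^L\to\Sym$ is onto for a.e.\ $x$.
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,\frac12)$ with $2\gamma\alpha_1(1+2\sqrt{dL})<\alpha_0$. For $W\in\Sym$ with $|W|=1$, let $Z_W$ be the closed set of linear maps $T:\R^L\to\Sym$ such that
\[
|W:Tc|\le\gamma|Tc|\qquad\text{for all }c\in\R^L .
\]
As $W$ runs through a finite $\gamma$-net of the unit sphere, these sets cover all maps which are not onto.

For $Q\in\mathcal Q$, let $F_{W,Q}$ be the set of $l$ for which the strains of some sequence in $\mathcal E$ fill $Z_W$ on $Q$. It is closed by a diagonal argument. By (F2) and Baire's theorem, it suffices to show that it has empty interior.

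Suppose that $l$ is an interior point. Choose a unit vector $\xi$ with $|W\xi|\ge d^{-1/2}$, and set
\[
\phi_k^i=\cos(ik\,\xi\cdot x),\qquad\tau_k^i=t\,\phi_k^iW,\qquad i=1,\dots,L .
\]
For a small fixed $t>0$, all the loads $l_k=(l^i+\Lambda\tau_k^i)_i$ lie in $F_{W,Q}$. So we can choose $E_k$ whose strains $e_k$ under $l_k$ fill $Z_W$ on $Q$. By (F1), there is a point where the conclusions of Lemma~\ref{lem:divcurl} hold and $\PP(e\in Z_W)\ge1-\gamma^2$.

At this point choose a unit vector $c$ with $\bar ec\in\R W$. This imposes only $n-1$ linear conditions. Put $\phi^c=\sum_ic_i\phi^i$ and $D=\av{|ec|^2}^{1/2}$. Then $|\phi^c|\le\sqrt L$ and $\av{(\phi^c)^2}=\frac12$. From~\eqref{eq:flux} we get $\av{\phi^c\,\sigma c}\xi=\frac t2W\xi$, whence
\[
0<t\le2\sqrt d\,\alpha_1D .
\]
Splitting according to whether $e\in Z_W$, and using the Cauchy--Schwarz inequality, we find $\av{|W:ec|}\le2\gamma D$. In particular $|\bar ec|=|W:\bar ec|\le2\gamma D$. Now~\eqref{eq:energy} yields
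\[
\alpha_0D^2\le\alpha_1D\cdot2\gamma D+t\sqrt L\cdot2\gamma D\le2\gamma\alpha_1(1+2\sqrt{dL})D^2,
\]
against the choice of $\gamma$.
\end{proof}

The next lemma bounds a linear quantity by a quadratic one. It is the reason for the extra load case.

\begin{lemma}\label{lem:coupling}
Let $l\in\mathcal G$. Let $\omega\subset\Omega$ be a measurable set on which $e^\star(x)$ has a right inverse of operator norm at most $R$. Let $c:\omega\to\R^L$ be measurable, with $|c|=1$ and $e^\star c=0$. Let $e_k$ be the strains of arbitrary fields $E_k\in\mathcal E$ under $l$. If $S_k\wsto0$ in $L^\infty(\omega;\Sym)$ and $|S_k|\le B$, then
\[
\Big|\int_\omega S_k:e_kc\Big|\le RB\,\|e_k-e^\star\|_{L^2}^2+o(1).
\]
\end{lemma}

\begin{proof}
It suffices to argue along a subsequence for which the integral and the norm converge and $e_k$ generates a Young measure. Since $\int_\omega S_k:\bar ec\to0$, the limit of the left-hand side is at most $B\int_\omega\av{|(e-\bar e)c|}$.

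At almost every point of $\omega$, set $\delta=|\bar e-e^\star|$ and $D=\av{|e-\bar e|^2}^{1/2}$. We claim that
\[
\av{|(e-\bar e)c|}\le2R\delta D .
\]
This is clear if $2R\delta\ge1$. Otherwise $\bar e$ has a right inverse of norm at most $2R$. Since $|\bar ec|\le\delta$, there is $b\in\R^L$ with $\bar eb=\bar ec$ and $|b|\le2R\delta$. Apply~\eqref{eq:energy}, with $\tau=0$, to the combination $c-b$. It gives $e(c-b)=0$ almost surely. Hence $(e-\bar e)c=(e-\bar e)b$, and the claim follows.

Finally, $2\delta D\le\delta^2+D^2=\av{|e-e^\star|^2}$, and the integral of the last term is at most $\lim_k\|e_k-e^\star\|_{L^2}^2$.
\end{proof}

\begin{lemma}\label{lem:main}
Let $Q\in\mathcal Q$, $h\in\R$, $\varepsilon>0$, and $X=\frac12(b\otimes\xi+\xi\otimes b)$ with $b,\xi\in\R^d\setminus\{0\}$. Let $F$ be the set of $l$ which admit two minimizing sequences $(E_k)$ and $(E_k')$ such that
\begin{gather}
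\liminf_k\int_Q(E_kX:X-h)^+\ge4\varepsilon,\label{eq:first}\\
E_k'X:X\wsto f\quad\text{for some $f$ with}\quad\int_Q(f-h)^+\le\varepsilon .\label{eq:second}
\end{gather}
Then $F$ is closed and has empty interior.
\end{lemma}

\begin{proof}
The weak$^*$ topology is metrizable on bounded subsets of $L^\infty$, and $f\mapsto\int_Q(f-h)^+$ is weakly$^*$ lower semicontinuous. A diagonal argument therefore shows that $F$ is closed. Suppose that its interior is not empty.

\emph{Step 1: choice of the base load.} Take an interior point $l^\circ$ satisfying Lemma~\ref{lem:span}, and approximate it by loads $l$ satisfying~\eqref{eq:growth}. Lemma~\ref{lem:value}(ii) gives $u^\star(l)\to u^\star(l^\circ)$. Surjectivity is an open condition, so the measure of the set where $e^\star$ is not onto tends to zero.

We can thus fix an interior point $l$ of $F$ satisfying~\eqref{eq:growth}, a number $R$, and a measurable set $\omega\subset Q$, such that $e^\star$ has a right inverse of norm at most $R$ on $\omega$ and
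\[
(\alpha_1|X|^2+|h|)\,|Q\setminus\omega|\le\varepsilon .
\]
As $L>n$, there is a measurable unit field $c$ on $\omega$ with $e^\star c=0$.

\emph{Step 2: the perturbation.} Let $(E_j)$ be a minimizing sequence for $l$ satisfying~\eqref{eq:first}. Set
\[
A_j=\{x\in\omega:E_jX:X>h\},\qquad\phi_j=\one_{A_j}\cos(k_j\,\xi\cdot x),\qquad S_j=\phi_jE_jX .
\]
Then $\int_{A_j}(E_jX:X-h)\ge3\varepsilon-o(1)$, and $|S_j|\le B:=\alpha_1|X|$. If the frequencies $k_j$ are chosen large enough, then $S_j\wsto0$ and
\begin{equation}\label{eq:gain}
\int\phi_j^2\,(E_jX:X-h)\ge\tfrac32\varepsilon-o(1).
\end{equation}
We can also arrange that there are $v_j\in H^L$ with
\begin{equation}\label{eq:test}
\|e(v_j^i)-c_i\phi_jX\|_{L^2}\to0,\qquad i=1,\dots,L .
\end{equation}
Indeed, before choosing $k_j$, approximate $c_i\one_{A_j}$ within $1/j$ in $L^2$ by $\psi_j^i\in C_c^\infty(\Omega)$, and put $v_j^i=\psi_j^i\,b\sin(k_j\xi\cdot x)/k_j$.

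Define $g_j^i=\Lambda(c_iS_j)$ and $I_j=\int\phi_j^2\,E_jX:X$. The loads $g_j$ are bounded. Fix $t>0$ so small that $l+tg_j\in F$ for all $j$, and $2tRB\le\kappa$.

\emph{Step 3: upper bound.} By~\eqref{eq:dual} and $|c|=1$, we have $\J_{E_j}(g_j)\le I_j$. Moreover $u_{E_j}(l)\to u^\star$, and $g_j(u^\star)=\int_\omega S_j:e^\star c=0$. Using $E_j$ as a competitor, \eqref{eq:expand} gives
\begin{equation}\label{eq:upper}
V(l+tg_j)\le V(l)+t^2I_j+o(1).
\end{equation}

\emph{Step 4: lower bound.} For each $j$, the load $l+tg_j$ has a minimizing sequence satisfying~\eqref{eq:second}, with some limit $f_j$. Choose a term $E_j'$ of this sequence such that
\[
G(E_j',l+tg_j)\le1/j,\qquad\int\phi_j^2\,(E_j'X:X-f_j)\le1/j .
\]
Test~\eqref{eq:primal} with $v_j$. By~\eqref{eq:test} and~\eqref{eq:gain},
\begin{align*}
\J_{E_j'}(g_j)&\ge2I_j-\int\phi_j^2\,E_j'X:X-o(1)\\
&\ge I_j+\int\phi_j^2\,(E_jX:X-h)-\int_Q(f_j-h)^+-o(1)\ \ge\ I_j+\tfrac12\varepsilon-o(1).
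\end{align*}
Let $u_j'=u_{E_j'}(l)$. Lemma~\ref{lem:coupling} gives $|g_j(u_j')|\le RB\|u_j'-u^\star\|^2+o(1)$. Combining this with~\eqref{eq:expand} and~\eqref{eq:growth}, we obtain
\begin{align*}
V(l+tg_j)&\ge V(l)+G(E_j',l)+2t\,g_j(u_j')+t^2\J_{E_j'}(g_j)-1/j\\
&\ge V(l)+(\kappa-2tRB)\|u_j'-u^\star\|^2+t^2\big(I_j+\tfrac12\varepsilon\big)-o(1).
\end{align*}
Since $t$ is fixed and $\kappa\ge2tRB$, this contradicts~\eqref{eq:upper} for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:principle}]
Let $l$ lie outside all the sets $F$ of Lemma~\ref{lem:main} with $Q\in\mathcal Q$ and rational $b,\xi,h,\varepsilon$. These loads form a dense $G_\delta$ set. Choose a minimizing sequence with $E_k'\wsto E^\star$. Then $E^\star\in\mathcal E$.

Fix $X$ as in the lemma, with rational $b,\xi$, and put $f=E^\star X:X$. We claim that every minimizing sequence $(E_k)$ satisfies
\begin{equation}\label{eq:positive}
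(E_kX:X-f)^+\to0\qquad\text{in }L^1 .
\end{equation}
Otherwise a subsequence of these functions has a weak$^*$ limit $w\ge0$ with $w\not\equiv0$. Near a Lebesgue point of $f$ and $w$ at which $w>0$, we find $Q\in\mathcal Q$ and rational $h,\varepsilon$ with
\[
\int_Q|f-h|<\varepsilon<\frac15\int_Qw .
\]
Then~\eqref{eq:first} and~\eqref{eq:second} hold, against the choice of $l$.

Apply~\eqref{eq:positive} to $(E_k')$ itself. Since $E_k'X:X-f\wsto0$, it follows that $E_k'X:X\to f$ in $L^1$.

The functionals $E\mapsto EX:X$ span the dual of the space of elasticity tensors. Indeed, suppose that they all vanish on $E$. Polarization in $b$ and $\xi$ and the major symmetry give $E_{ijkl}=-E_{ilkj}$. A tensor which is antisymmetric in $(j,l)$ and symmetric in $(k,l)$ is zero.

Hence $E_k'\to E^\star$ in $L^1$, and $E^\star$ is a minimizer by lower semicontinuity. The same argument applies to any weakly$^*$ convergent minimizing sequence, say with limit $E^{\star\star}$. By~\eqref{eq:positive}, $E^{\star\star}X:X\le E^\star X:X$ a.e.\ for all such $X$, and the roles can be exchanged. So $E^{\star\star}=E^\star$. By weak$^*$ compactness, every minimizing sequence converges to $E^\star$ in $L^1$. In particular the minimizer is unique.
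\end{proof}

\section{Proof of Theorem~\ref{thm:topology}}\label{app:topology}

We use Appendix~\ref{app:aux} with $L=1$, taking $\Phi=0$ on the stiffness fields of admissible designs and $\Phi=+\infty$ elsewhere. Let $\Sigma\subset\Sym$ be the cone of singular matrices. We shall prove that, generically, the optimal stress avoids $\Sigma$ almost everywhere. A related biaxiality condition was used as a hypothesis by Petersson~\cite{Petersson}, to obtain strong convergence for sheets of variable thickness.

For a sequence of designs $(a_k,\eta_k)$ with strains $e_k$, we write
\[
B_k=\EE(\hat\eta_k),\qquad\rho_k=\rho(\hat\eta_k),\qquad Y_k=B_ke_k,\qquad\sigma_k=a_kY_k .
\]
As in Appendix~\ref{app:filter}, we may assume $\eta_k\wsto\eta$, with $B_k\to B=\EE(\hat\eta)$ and $\rho_k\to\rho(\hat\eta)$ a.e. In Lemmas~\ref{lem:variance} and~\ref{lem:singular}, the constants $C$ depend only on $d$, on $S$ and on the ellipticity bounds of $\EE$.

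\begin{lemma}\label{lem:variance}
Let $l\in H'$, $t>0$, $|\xi|=1$ and $\tau_k=t\cos(k\,\xi\cdot x)\,\xi\otimes\xi$. Consider admissible designs whose gaps under the loads $l+\Lambda\tau_k$ tend to zero. Along a subsequence, and with $Y_0=\av{aY}/\av a$, we have
\[
\av{|Y-Y_0|^2}\le C\big(\dist(Y_0,\Sigma)^2+t^2\big)\qquad\text{a.e.}
\]
\end{lemma}

\begin{proof}
Fix a cube $Q\Subset\Omega$, a matrix $\zeta\in\Sigma$, and a unit vector $\nu$ with $\zeta\nu=0$. Let $a_{k,Q}$ be the mean of $a_k$ on $Q$ with respect to $\rho_k\,dx$. We first show that, for each $k$ and each $\sigma\in L^2(\Omega;\Sym)$,
\begin{equation}\label{eq:laminate}
V(\Lambda\sigma)\le\int_{\Omega\setminus Q}(a_kB_k)^{-1}\sigma:\sigma+\int_Q\Big[(a_{k,Q}B_k)^{-1}\sigma:\sigma+C|\sigma-\zeta|^2\Big].
\end{equation}

By Carath\'eodory's theorem, the weighted mean of $(a_k,q(a_k))$ on $Q$ is a convex combination $\sum_{i=1}^3\lambda_i(s_i,q_i)$ of points in the closure of the graph of $q$. Lower semicontinuity gives $q(s_i)\le q_i$. For each integer $j$, divide $[0,1)$ into three intervals, and set $b_j(x)=s_i$ when the fractional part of $j\,\nu\cdot x$ lies in the $i$-th interval. Choose the intervals so that the three corresponding subsets of $Q$ have weighted fractions exactly $\lambda_i$. Their lengths tend to $\lambda_i$ as $j\to\infty$, so $b_j\wsto a_{k,Q}$. Replacing $a_k$ by $b_j$ on $Q$ does not increase the mass.

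For this admissible design, use in~\eqref{eq:dual} the stress $\sigma+\one_Q(b_j/a_{k,Q}-1)\zeta$. Its load tends to $\Lambda\sigma$ by Lemma~\ref{lem:cut}. With $r=\sigma-\zeta$, its energy density on $Q$ is
\[
\frac{B_k^{-1}r:r}{b_j}+\frac{2B_k^{-1}r:\zeta}{a_{k,Q}}+\frac{b_j\,B_k^{-1}\zeta:\zeta}{a_{k,Q}^2}.
\]
Letting $j\to\infty$ proves~\eqref{eq:laminate}.

Now set $r_k=\sigma_k-\bar\sigma-\tau_k$, so that $r_k\wto0$ and $\Lambda r_k=0$. We may assume that $|r_k|^2dx$ converges weakly$^*$. Let $Q$ be a cube whose boundary is not charged by the limit. For each centre this excludes only countably many sizes.

Apply~\eqref{eq:laminate} to $\sigma=\sigma_k-\one_Qr_k$, which equals $\bar\sigma+\tau_k$ on $Q$. By Lemma~\ref{lem:cut} and the hypothesis on the gaps, the left-hand side is $\int_\Omega(a_kB_k)^{-1}\sigma_k:\sigma_k+o(1)$. Cancel the integrals over $\Omega\setminus Q$ and let $k\to\infty$. Since $\tau_k\wto0$, we obtain
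\[
\int_Q\av{aB^{-1}Y:Y}\le\int_Q\Big[(a_QB)^{-1}\bar\sigma:\bar\sigma+C|\bar\sigma-\zeta|^2+Ct^2\Big],
\]
where $a_Q$ is the mean of $\bar a$ on $Q$ with respect to $\rho(\hat\eta)\,dx$. Shrink $Q$ to a Lebesgue point and minimize over $\zeta$. Since $\bar\sigma=\bar aY_0$, this gives
\[
\av{aB^{-1}(Y-Y_0):(Y-Y_0)}=\av{aB^{-1}Y:Y}-\bar aB^{-1}Y_0:Y_0\le C\big(\dist(Y_0,\Sigma)^2+t^2\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:singular}
For generic $l$ the following holds. If $Y_k\to Y^\star$ in $L^2$ along a minimizing sequence, then $Y^\star$ is invertible a.e.
\end{lemma}

\begin{proof}
Let $\gamma\in(0,\frac12)$ be a small number, to be fixed below. Given $Y^\circ\in\Sigma$, choose a unit vector $\xi\in\ker Y^\circ$ and a small closed ball $\mathcal B\subset\Sym$ centred at $Y^\circ$. For $Y\in\mathcal B$, let $\Pi(Y)$ be the spectral projection for the eigenvalues issuing from the zero eigenvalue of $Y^\circ$. We take $\mathcal B$ so small that any two of these projections differ by at most $\gamma$. The compact set
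\[
Z=\{Y\in\mathcal B:Y\Pi(Y)=0\}
\]
contains all matrices of $\mathcal B$ with the same rank as $Y^\circ$. Treating each rank separately, we cover $\Sigma$ by countably many such sets.

For $Q\in\mathcal Q$, let $F_{Z,Q}$ be the set of $l$ with a minimizing sequence whose fields $Y_k$ fill $Z$ on $Q$. It is closed by a diagonal argument. By (F2), it suffices to show that it has empty interior.

Suppose that $l$ is an interior point, and take $\tau_k$ as in Lemma~\ref{lem:variance}, with $t>0$ small. We can then choose designs whose gaps under $l+\Lambda\tau_k$ tend to zero and whose fields $Y_k$ fill $Z$ on $Q$. Let $\phi_k=\cos(k\,\xi\cdot x)$ and $D=\av{|Y-Y_0|^2}^{1/2}$. By (F1), \eqref{eq:flux} and Lemma~\ref{lem:variance}, at some point we have
\begin{equation}\label{eq:three}
\PP(Y\notin Z)\le\gamma^2,\qquad\av{\phi\,aY}\xi=\tfrac t2\xi,\qquad D^2\le C\big(\dist(Y_0,\Sigma)^2+t^2\big).
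\end{equation}

Let $Y_1=\av{aY\one_{Y\in Z}}/\av{a\one_{Y\in Z}}$, which belongs to $\mathcal B$. Since $\av{a(Y-Y_0)}=0$, the Cauchy--Schwarz inequality gives $|Y_1-Y_0|\le C\gamma D$. Put $\Pi_1=\Pi(Y_1)$ and $\delta=|\Pi_1Y_1|$. For every $Y$ we have $|\Pi_1Y|\le|Y-Y_1|+\delta$. If $Y\in Z$, and $\Pi'$ is either $\Pi_1$ or $\Pi(Y^\circ)$, then
\begin{equation}\label{eq:flat}
|\Pi_1Y\Pi'|=|\Pi_1Y(\Pi'-\Pi(Y))|\le\gamma\,(|Y-Y_1|+\delta).
\end{equation}

Average~\eqref{eq:flat}, with $\Pi'=\Pi_1$, using the weights which define $Y_1$. We get $\delta\le C\gamma D+\gamma\delta$, so $\delta\le C\gamma D$. The matrix $Y_1-\Pi_1Y_1$ is singular, and therefore $\dist(Y_0,\Sigma)\le C\gamma D$.

Next apply $\Pi_1$ to the second relation in~\eqref{eq:three}, noting that $|\Pi_1\xi|\ge\frac12$. Use~\eqref{eq:flat} with $\Pi'=\Pi(Y^\circ)$ when $Y\in Z$, and the Cauchy--Schwarz inequality when $Y\notin Z$. This gives $t\le C\gamma D$.

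The last relation in~\eqref{eq:three} now reads $D^2\le C\gamma^2D^2$, where $C$ is independent of $\gamma$, $Z$ and $t$. Fixing $\gamma$ with $C\gamma^2<1$, we get $D=0$ and then $t=0$, a contradiction.
\end{proof}

We recall the inequality of Ne\v cas~\cite{Necas}: on a bounded Lipschitz domain,
\begin{equation}\label{eq:necas}
\|f\|_{L^2}\le C_\Omega\big(\|f\|_{(H_0^1)'}+\|\nabla f\|_{(H_0^1)'}\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:topology}]
Let $l\in\mathcal G$ satisfy Lemma~\ref{lem:singular}, and take a minimizing sequence. Along a subsequence, $a_k\wsto\bar a$ and $Y_k\to Y^\star=Be^\star$ in $L^2$, with $Y^\star$ invertible a.e. Set $f_k=a_k-\bar a$. Since $\Lambda(a_kY_k)=l=\Lambda(\bar aY^\star)$, we have $\Lambda(f_kY^\star)\to0$. Lemma~\ref{lem:cut} gives $\Lambda(\one_Qf_kY^\star)\to0$ for every cube $Q\Subset\Omega$.

For a constant invertible $T\in\Sym$ we have $T\nabla(\one_Qf_k)=\diverg(\one_Qf_kT)$. Hence~\eqref{eq:necas} implies
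\[
\int_Q\av{|a-\bar a|^2}=\lim_k\int_Qf_k^2\le C|T^{-1}|^2\int_Q|Y^\star-T|^2,
\]
with $C$ independent of $Q$ and $T$. Divide by $|Q|$ and shrink $Q$ to a Lebesgue point $x$, taking $T=Y^\star(x)$. It follows that $\av{|a-\bar a|^2}=0$ a.e., that is, $a_k\to\bar a$ in $L^2$.

Thus $\bar a\in S$ a.e. The design $(\bar a,\eta)$ satisfies the mass constraint by Fatou's lemma, and it is optimal by lower semicontinuity of the compliance.
\end{proof}

\section{Proof of Theorem~\ref{thm:orientation}}\label{app:orientation}

\begin{proof}
Again let $L=1$, and let $\Phi$ be $0$ on the admissible stiffness fields and $+\infty$ elsewhere. Fix $l\in\mathcal G$ and a minimizing sequence, with angles $\theta_k\in(\R/2\pi\mathbb Z)^N$. As in Appendix~\ref{app:filter}, along a subsequence the filtered variables converge a.e.\ to those of an admissible control $(z_m,\beta_m)_m$. We keep this control fixed and write
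\[
E(x,\theta)=\sum_m\hat z_m(x)^p\,\mathbf Q(\theta_m)\EE_m(\hat\beta_m(x)),\qquad
\sigma_k=E(\cdot,\theta_k)e^\star,\qquad h_k=\sigma_k:e^\star .
\]
Every choice of angles is admissible with it. Since the strains converge strongly to $e^\star$,
\[
\Lambda\sigma_k\to l,\qquad\int_\Omega h_k\to l(u^\star)=V(l),\qquad|\sigma_k|\le C|e^\star| .
\]
We shall show that the random stress $\sigma=E(x,\theta)e^\star$ is almost surely constant, for a.e.\ $x$. Steps~1 and~2 adapt to minimizing sequences two classical devices, the Weierstrass variation and the inner variation.

\emph{Step 1: thin layers.} For constant angles $\theta'$ and a singular $\zeta\in\Sym$, put
\[
W(x,\theta)=E(x,\theta')^{-1}(\sigma+\zeta):(\sigma+\zeta)-\sigma:e^\star-2\zeta:e^\star,\qquad\sigma=E(x,\theta)e^\star .
\]
Let $A_k=\{W(\cdot,\theta_k)<0\}$. Insert in $A_k$ periodic layers with angles $\theta'$, volume fraction $\lambda$, and normal in $\ker\zeta$. Use the stress $\sigma_k+(1-\lambda)\zeta$ in the layers, $\sigma_k-\lambda\zeta$ in the rest of $A_k$, and $\sigma_k$ elsewhere. As the period tends to zero, Lemma~\ref{lem:cut} and~\eqref{eq:dual} give
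\[
V(\Lambda\sigma_k)\le\int_\Omega h_k+\lambda\int_{A_k}W(\cdot,\theta_k)+C\lambda^2 .
\]
Let $k\to\infty$ and then $\lambda\to0$. The negative part of $W(\cdot,\theta_k)$ thus tends to zero in $L^1$. Using a countable dense set of pairs $(\theta',\zeta)$, we conclude that, for a.e.\ $x$ and almost surely,
\begin{equation}\label{eq:weierstrass}
W(x,\theta)\ge0\qquad\text{for all $\theta'$ and all singular }\zeta .
\end{equation}
Take $\zeta=0$ and $\theta'=\theta+(s,\dots,s)$, and differentiate at $s=0$. This shows that $\sigma$ commutes with $e^\star$.

\emph{Step 2: the energy density does not oscillate.} Let $\phi_k:\R^2\to\R^2$ vanish outside $\Omega$, with $|\nabla\phi_k|\le1$ and $\phi_k\to0$ uniformly. For $|s|\le\frac14$, the map $T_k=\mathrm{id}+s\phi_k$ is a bi-Lipschitz map of $\Omega$ onto itself which fixes the boundary.

Let $v_k$ be the displacement under $l$ for the angles $\theta_k\circ T_k^{-1}$, and write $v_k\circ T_k=u^\star+r_k$. The $r_k$ are bounded in $H$, and $l(v_k)=l(u^\star+r_k)+o(1)$. By a change of variables, the energy of $v_k$ is $b_k(u^\star+r_k,u^\star+r_k)$, where
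\[
b_k(v,w)=\int_\Omega E(T_k,\theta_k)\big(\nabla v\,(\nabla T_k)^{-1}\big):\big(\nabla w\,(\nabla T_k)^{-1}\big)\det\nabla T_k
\]
and the tensors act on symmetric parts. These forms are uniformly coercive on $H$, by Korn's inequality. Since $E(T_k,\theta_k)-E(\cdot,\theta_k)\to0$ in measure, for fixed $s$ we have
\begin{align*}
b_k(u^\star,r_k)&=l(r_k)+O(s)\|r_k\|+o(1),\\
b_k(u^\star,u^\star)&=l(u^\star)+s\,\Delta_k+O(s^2)+o(1),
\end{align*}
where $\Delta_k=\int_\Omega\big(h_k\diverg\phi_k-2\sigma_k:(\nabla u^\star\nabla\phi_k)\big)$. Absorbing the term $O(s)\|r_k\|$ by coercivity, we obtain
\[
V(l)\le2l(v_k)-b_k(u^\star+r_k,u^\star+r_k)\le V(l)-s\,\Delta_k+Cs^2+o(1).
\]
As $s$ may be arbitrarily small and of either sign, $\Delta_k\to0$.

For a smooth matrix field $M$ we have $\int\sigma_k:(M\nabla\phi_k)=l(M\phi_k)+o(1)\to0$. Approximating $\nabla u^\star$ in $L^2$ by such fields, we deduce that $\int h_k\diverg\phi_k\to0$. Replacing $\phi_k$ by a multiple of $\psi\phi_k$ gives $\int\psi h_k\diverg\phi_k\to0$ for smooth $\psi$. Since $|h_k|\le C|e^\star|^2$, the same holds for bounded measurable $\psi$.

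Fix $R$ and let $f_k=\one_{\{|e^\star|\le R\}}(h_k-\bar h)$, so that $f_k\wsto0$ in $L^\infty$. By the above and the Ascoli--Arzel\`a theorem, $\int f_k\diverg\phi\to0$ uniformly over all $\phi$ which vanish outside $\Omega$ and satisfy $|\nabla\phi|\le1$. We now use Lipschitz truncation~\cite{DMS}: for $\phi$ in the unit ball of $H_0^1$ and $\lambda>0$, there is a Lipschitz field $\phi^\lambda$ vanishing outside $\Omega$, with $|\nabla\phi^\lambda|\le C\lambda$ and $|\{\phi^\lambda\ne\phi\}|\le C\lambda^{-2}$. Then $\|\nabla(\phi-\phi^\lambda)\|_{L^1}\le C/\lambda$, and it follows that $\nabla f_k\to0$ in $(H_0^1)'$. By~\eqref{eq:necas}, $f_k\to0$ in $L^2$. As $R$ is arbitrary,
\begin{equation}\label{eq:tie}
(\sigma-\bar\sigma):e^\star=0\qquad\text{almost surely, for a.e.\ }x .
\end{equation}

\emph{Step 3: the stress does not oscillate.} The div--curl lemma, applied to the two rows of $\sigma_k-\bar\sigma$, gives $\av{\det(\sigma-\bar\sigma)}=0$ a.e. We distinguish four cases.

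If $e^\star(x)=0$, then $\sigma=0$.

If $e^\star(x)$ is a nonzero multiple of $I$, then $\sigma-\bar\sigma$ is traceless by~\eqref{eq:tie}. The determinant is negative definite on traceless symmetric matrices, so $\sigma=\bar\sigma$.

If $e^\star(x)$ has distinct nonzero eigenvalues $\lambda_1,\lambda_2$, work in its eigenbasis. Step~1 and~\eqref{eq:tie} show that $\sigma-\bar\sigma$ is a multiple of $\operatorname{diag}(\lambda_2,-\lambda_1)$. The determinant is definite on this line, so again $\sigma=\bar\sigma$.

It remains to consider $e^\star(x)$ of rank one. By homogeneity of~\eqref{eq:weierstrass}, we may assume $e^\star(x)=\operatorname{diag}(1,0)$. Let $f_m(\theta_m)$ and $g_m(\theta_m)$ be the entries $1111$ and $2211$ of the $m$-th summand of $E(x,\theta)$. By Step~1,
\[
\sigma=\operatorname{diag}(f,g),\qquad f=\sum_mf_m(\theta_m)>0,\qquad g=\sum_mg_m(\theta_m).
\]
Choose $\theta'$ so that each $\theta_m'$ maximizes $f_m$. The derivative of $f_m$ is a nonzero multiple of the entry $1211$, so $E(x,\theta')e^\star$ is also diagonal, say $\operatorname{diag}(f',g')$. Take $\zeta=\operatorname{diag}(0,fg'/f'-g)$. Then $\sigma+\zeta=(f/f')E(x,\theta')e^\star$, and~\eqref{eq:weierstrass} becomes $f^2/f'\ge f$. Hence $f\ge f'$, so almost surely every $\theta_m$ maximizes $f_m$.

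We show that $g_m$ takes the same value at all maximizers of $f_m$. The trigonometric polynomial $f_m$ has only the harmonics $0,2,4$. The trace $f_m+g_m$ has only the harmonics $0,2$, and $g_m$ has period $\pi/2$ by the major symmetry. Thus $g_m$ is a constant minus the fourth harmonic of $f_m$. Suppose that $f_m$ has two maximizers $s_1,s_2$ which differ modulo $\pi$. Both are zeros of $\max f_m-f_m$ of order at least two, so for some $A\ge0$
\[
\max f_m-f_m(s)=A\sin^2(s-s_1)\sin^2(s-s_2).
\]
The fourth harmonic of the right-hand side is $\frac A8\cos(4s-2s_1-2s_2)$, which takes the same value at $s_1$ and $s_2$. Hence $g_m(s_1)=g_m(s_2)$, and $\sigma=\bar\sigma$ in this case too.

\emph{Conclusion.} For a.e.\ $x$ there is $\theta$ with $E(x,\theta)e^\star(x)=\bar\sigma(x)$. Filippov's lemma gives a measurable choice $\theta^\star(x)$. Since $\Lambda\bar\sigma=l$, the design with angles $\theta^\star$ has displacement $u^\star$. Its compliance is $l(u^\star)=V(l)$.
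\end{proof}

\end{appendices}

\begin{thebibliography}{99}

\bibitem{KS} R.~V. Kohn, G.~Strang, Optimal design and relaxation of variational problems, I--III, Comm. Pure Appl. Math. 39 (1986) 113--137, 139--182, 353--377.

\bibitem{Allaire} G.~Allaire, Shape Optimization by the Homogenization Method, Springer, 2002.

\bibitem{Bourdin} B.~Bourdin, Filters in topology optimization, Internat. J. Numer. Methods Engrg. 50 (2001) 2143--2158.

\bibitem{RPV} F.~Regazzoni, N.~Parolini, M.~Verani, Topology optimization of multiple anisotropic materials, with application to self-assembling diblock copolymers, arXiv:1711.10784.

\bibitem{Pap} I.~P.~A. Papadopoulos, Numerical analysis of the SIMP model for the topology optimization problem of minimizing compliance in linear elasticity, arXiv:2211.04249.

\bibitem{TSM} M.~Tyburec, M.~Stingl, S.~Ma, Towards realizable free material optimization via energy bound hierarchy, arXiv:2602.23180.

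\bibitem{GIV} M.~Grbac, I.~Ivec, M.~Vrdoljak, Classical optimal designs for stationary diffusion with multiple phases, arXiv:2601.13149.

\bibitem{BT} J.~Baranger, R.~Temam, Nonconvex optimization problems depending on a parameter, SIAM J. Control 13 (1975) 146--152.

\bibitem{EL} I.~Ekeland, G.~Lebourg, Generic Fr\'echet-differentiability and perturbed optimization problems in Banach spaces, Trans. Amer. Math. Soc. 224 (1976) 193--216.

\bibitem{Stegall} C.~Stegall, Optimization of functions on certain subsets of Banach spaces, Math. Ann. 236 (1978) 171--176.

\bibitem{DW} A.~Dom\'inguez Corella, G.~Wachsmuth, Stability and genericity of bang-bang controls in affine problems, arXiv:2307.05418.

\bibitem{Lyons} R.~Lyons, Seventy years of Rajchman measures, J. Fourier Anal. Appl., Kahane special issue (1995) 363--377.

\bibitem{AF} J.-P. Aubin, H.~Frankowska, Set-Valued Analysis, Birkh\"auser, 1990.

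\bibitem{CLSW} F.~H. Clarke, Yu.~S. Ledyaev, R.~J. Stern, P.~R. Wolenski, Nonsmooth Analysis and Control Theory, Springer, 1998.

\bibitem{Muller} S.~M\"uller, Variational models for microstructure and phase transitions, in: Lecture Notes in Math. 1713, Springer, 1999, pp. 85--210.

\bibitem{Murat} F.~Murat, Compacit\'e par compensation, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 5 (1978) 489--507.

\bibitem{Petersson} J.~Petersson, A finite element analysis of optimal variable thickness sheets, SIAM J. Numer. Anal. 36 (1999) 1759--1778.

\bibitem{Necas} J.~Ne\v cas, Sur les normes \'equivalentes dans $W_p^{(k)}(\Omega)$ et sur la coercivit\'e des formes formellement positives, in: \'Equations aux d\'eriv\'ees partielles, Presses de l'Universit\'e de Montr\'eal, 1966, pp. 102--128.

\bibitem{DMS} L.~Diening, J.~M\'alek, M.~Steinhauer, On Lipschitz truncations of Sobolev functions (with variable exponent) and their selected applications, ESAIM Control Optim. Calc. Var. 14 (2008) 211--232.

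\end{thebibliography}

\end{document}
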